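# How Much Can the Free Option of ePBS Cost Liquidity Providers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under enshrined Proposer–Builder Separation (ePBS), a builder can commit to a block, watch external prices, and then withhold the block. Mazorra, Öz, Schlegel and Wu studied this free option and predicted that it harms the liquidity providers (LPs) of decentralized exchanges. We determine how far that prediction can be strengthened.

We consider pools with linear price impact and a constant fee per unit traded. Prices are square-integrable martingales. Builders are the only traders, each maximizes expected profit in its own slot, and arbitrage outstanding at the horizon counts as a loss. For any number of pools and any penalty rule, the option multiplies the total expected LP loss by a factor between

$$1-\frac{4}{3\sqrt3}\approx0.23\qquad\text{and}\qquad 3+2\sqrt2\approx5.83.$$

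Both constants are sharp for every positive fee and every window length. The greatest harm occurs when the option is almost worthless to builders. If the exercise probability is at most $\alpha$ in every slot, the factor is at most $2/(1-\sqrt\alpha)$ for each pool, and this is also sharp. Thus even a perfect controller of the exercise probability can leave LP losses doubled, however small its positive target.

## 1 Introduction

ePBS gives the winning builder several seconds between committing to a block and releasing its data. If prices move against the trades in the block, the builder can leave the slot empty. Mazorra, Öz, Schlegel and Wu [1] model this decision for one slot, estimate its value on historical blocks, and propose shorter windows and penalties as remedies. One of their main predictions is that LPs lose from the option. They identify forgone fees as a channel, but do not quantify the loss.

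The value of the option does not measure this loss. As [1] remarks, some of that value would otherwise have gone to the next block's arbitrageur. Moreover, an empty slot leaves every pool stale, which changes the next builder's problem. One must therefore compare two whole trading histories, with and without the option, on the same price path. The two can stay apart for many slots.

We make this comparison in a multi-slot version of the model of [1] (Section 2). Pools have linear price impact and constant fees, prices are martingales, and the only traders are builders with a one-slot horizon. Our contributions in this model are the following.

1. **Largest harm.** The option multiplies total LP loss by at most $3+2\sqrt2$, and no smaller constant holds. The worst-case factor *decreases* with the share of builder profit that is due to the option (Proposition 1).
2. **Largest benefit.** The option can reduce LP losses. It does so in the Gaussian example of [1], once a fee and the next block are included. The largest possible reduction for any pool is $4/(3\sqrt3)\approx77\%$ (Proposition 2).
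3. **Other liquidity curves.** For exact constant-product pools with a 0.3% fee and prices bounded away from zero and infinity, the worst-case factor lies between $5.82$ and $5.89$ (Proposition 3). With arbitrarily concentrated liquidity it is unbounded.
4. **Limits of mitigation.** Capping each slot's exercise probability at $\alpha$, which is the goal of the dynamic penalty in [1], limits each pool's factor to exactly $2/(1-\sqrt\alpha)$ in the worst case (Proposition 4).

### 1.1 Background and Related Work

**Arbitrage losses.** Milionis, Moallemi, Roughgarden and Zhang [2] introduced loss-versus-rebalancing. Milionis, Moallemi and Roughgarden [3] added fees and Poisson blocks, and showed that this loss splits into arbitrage profit and fee income. We measure LP loss as they do, by arbitrage profit net of fees. Nezlobin and Tassy [4] treat pools of constant depth under Brownian prices and general i.i.d. block times. Bundi [5] allows price jumps. In [3–5], blocks arrive independently of prices. Under ePBS, the arbitrageur decides whether a block arrives after seeing the price.

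**Related Work.** The builder's problem and its first-order condition come from [1]. Recent work on ePBS [6, 7] concentrates on the block auction. A similar right of rejection, last look, is studied for foreign exchange dealers in [8]. We know of no earlier bound on the effect of the free option on cumulative LP loss.

Without the option, a pool's price follows the play operator. This path is known to have the least variation among paths that stay within a fixed distance of the input [9]. Our Lemma 2 is a comparison of that kind for paths that may lag behind. The proofs of Propositions 2 and 4 use Burkholder's method [10] of constructing a function that yields a supermartingale. All proofs are self-contained.

## 2 The Free Option over Many Slots

Slots $t=1,\dots,T$ start at integer times. The option window of slot $t$ closes at $t+\tau$, where $0<\tau<1$. Write $a_\pm=\max\{\pm a,0\}$.

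**Pools.** There are finitely many pools. Pool $i$ has depth $\lambda_i>0$, fee $\gamma_i\ge0$ and a deterministic initial price. Its asset has external price $S^i$. These prices are square-integrable martingales in a common filtration $(\mathcal F_t)$, with arbitrary dependence. We drop the index $i$ when discussing one pool.

Moving the pool price from $z$ to $z+x$ buys $2\lambda x$ units at average price $z+x/2$, and costs a fee of $\gamma$ per unit traded. At external price $S$, the profit is $\lambda\pi(x,S-z)$, where

$$\pi(x,g)=2xg-x^2-2\gamma|x|.$$

This is the quadratic trading cost of [1, Section 2.1], with the fee made explicit. The pool has ask $z+\gamma$ and bid $z-\gamma$.

The most profitable trade moves the price to the point of $[S-\gamma,S+\gamma]$ nearest to $z$. We call this *ordinary arbitrage at $S$*. If it moves the price by $x$, it earns $\lambda x^2$.

**Without the option.** Slot $t$ contains the ordinary arbitrage at $S_t$. Let $Y_t$ be the resulting pool price, and let $w_t=Y_t-Y_{t-1}$.

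**With the option.** The pool price is $Z_t$, with $Z_0=Y_0$. The builder of slot $t<T$ chooses $\mathcal F_t$-measurable trades $\xi^i$ and a reveal event $R_t\in\mathcal F_{t+\tau}$ to maximize

$$E\Big[\mathbf 1_{R_t}\Big(m_t+\sum_i\lambda_i\pi_i\big(\xi^i,S^i_{t+\tau}-Z^i_{t-1}\big)\Big)\,\Big|\,\mathcal F_t\Big].\tag{1}$$

Here $m_t\ge0$ is what withholding forfeits: the block's other value plus the penalty. It may be any integrable $\mathcal F_t$-measurable variable, so dynamic penalties and MEV carried over from empty slots are included.

The pool moves by $x_t=Z_t-Z_{t-1}=\xi\mathbf 1_{R_t}$. The exercise probability is $q_t=\Pr[R_t^c\mid\mathcal F_t]$. Our bounds apply to every optimal play of (1).

Slot $T$ is a settlement slot, containing the ordinary arbitrage at $S_T$. This counts any remaining stale quote as a loss. By convention, $R_T$ is the sure event and $S_{T+1}=S_T$.

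**LP loss.** The LPs lose what their counterparties gain. For a path $X$ of pool prices, valuing all trades at $S_T$ gives

$$\operatorname{Loss}(X)=\lambda\Big[(S_T-X_0)^2-(S_T-X_T)^2-2\gamma\sum_t|X_t-X_{t-1}|\Big].\tag{2}$$

Define

$$A_i=E\operatorname{Loss}(Z^i),\qquad B_i=E\operatorname{Loss}(Y^i),\qquad A=\sum_iA_i,\qquad B=\sum_iB_i.$$

Thus $A$ is the loss with the option, and $B=\sum_i\lambda_iE\sum_t(w_t^i)^2$ is the benchmark.

**Remark.** If $\gamma=0$, then $Z_T=Y_T=S_T$, and (2) gives the same loss on every path. This is the familiar path independence of a pool without fees. In that case the option only moves money between slots.

Let $e_t=(|S_t-Z_{t-1}|-\gamma)_+$ be the size of the ordinary arbitrage available to builder $t$. Put

$$F_i=\lambda_iE\sum_{t=1}^T(e^i_t)^2,\qquad F=\sum_iF_i.$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $R_t$, and set $\bar S_t=E[S_{t+1}\mid\mathcal G_t]$. The first part of the next lemma is the first-order condition of [1], applied to each pool.

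**Lemma 1.** *On $R_t$, each pool undergoes the ordinary arbitrage at $\bar S_t$. Hence $A_i=\lambda_iE\sum_t(x^i_t)^2$. Moreover, $N:=A-F$ is the expected sum of the builders' net option values and forfeits, and $N\ge0$.*

When $m_t\equiv0$, the quantity $N$ is the total over slots of the net option value defined in [1]. Proofs are in Appendix A.

## 3 LP Losses

### 3.1 How Much LPs Can Lose

**Proposition 1.** *In the model of Section 2,*

$$A\le B+2\sqrt{FB}.$$

*Consequently, if $A>0$ and $\theta=N/A$, then*

$$A\le\big(\sqrt{1-\theta}+\sqrt{2-\theta}\big)^2B\le(3+2\sqrt2)\,B.\tag{3}$$

*For every $\gamma>0$, $\tau\in(0,1)$ and $\theta_0\in(0,1)$, there is a sequence of one-pool markets with $m_t\equiv0$ along which $\theta\to\theta_0$ and $A/B\to(\sqrt{1-\theta_0}+\sqrt{2-\theta_0})^2$. In particular, $3+2\sqrt2$ is the best constant.*

To see why the fee does not appear, suppose the option leaves a trade of size $e$ unfilled. If the trade is filled later, LPs are no worse off. They lose only if the external price first crosses to the other side of the spread. That costs a round trip of fees, proportional to $\gamma e$. For a martingale, its probability is at most the expected size of the benchmark's next move divided by $2\gamma$. The two factors of $\gamma$ cancel.

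In all our examples, $Z_0=0$ and $m_t\equiv0$, and $\lambda=1$ unless stated otherwise. The filtration is generated by the prices, and indifferent builders reveal. Adding a constant to all prices makes them positive in the examples with finitely many outcomes. The $O(\varepsilon)$ terms hold with all other parameters fixed.

**Example 1 (postponed trades).** Fix $s\in(0,1)$, $\beta>1$ and $T=n+1$. Set

$$D_t=\varepsilon s^{1-t},\qquad g=\frac{1-(1-s^2)\beta}{s^2}<1.$$

Slot 1 is *active*, and an active slot $t$ starts at price $\gamma+D_t$. For $t\le n$, the price then evolves as follows.

- With probability $1-s^2$, it *rises* to $\gamma+\beta D_t$ at time $t+\tau$ and stays there forever.
- With probability $s^2$, it *falls* to $\gamma+gD_t$ at time $t+\tau$. At time $t+1$, it either jumps to $\gamma+D_{t+1}$, making slot $t+1$ active, or drops to $-\gamma$ and stays there.

The drop has conditional probability $(D_{t+1}-gD_t)/(2\gamma+D_{t+1})=O(\varepsilon)$. For small $\varepsilon$, this defines a martingale.

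Consider an active slot with $Z_{t-1}=0$. There are three nonempty reveal events. With the best trade for each, the builder earns:

- $D_t^2$ by always revealing;
- $s^2g_+^2D_t^2$ by revealing only after a fall;
- $(1-s^2)\beta^2D_t^2$ by revealing only after a rise.

If $(1-s^2)\beta^2>1$, the last choice is uniquely optimal. So $Z$ stays at zero until a rise or settlement, while $Y_t=D_t$ in active slots.

We have $\Pr[t\text{ active}]\,D_t^2=\varepsilon^2+O(\varepsilon^3)$. The benchmark moves by $(\beta-1)D_t$ after a rise, and by $(1-s)D_{t+1}$ on entering the next active slot. Its trades after a drop contribute $O(\varepsilon^3)$. Therefore, up to $O(\varepsilon^3)$,

$$\begin{aligned}
A&=\varepsilon^2\big[1+n(1-s^2)\beta^2\big],\\
B&=\varepsilon^2\big[1+n(1-s^2)(\beta-1)^2+n(1-s)^2\big],\\
F&=\varepsilon^2(1+n).
\end{aligned}\tag{4}$$

Take $\beta=1/s$ with $s<1/\sqrt2$. Letting $\varepsilon\to0$ and then $n\to\infty$ gives

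$$\frac AB\to\frac{1+s}{1-s},\qquad 1-\theta=\frac FA\to\frac{s^2}{1-s^2}.$$

These limits give equality in the first inequality of (3), and cover every $\theta_0\in(0,1)$. This proves the sharpness claim of Proposition 1.

**Remark.** As $s\uparrow1/\sqrt2$, the option's share of builder profit tends to zero, while LP loss is multiplied by $5.83$. Each builder is almost indifferent to the option, but leaves a larger arbitrage for its successor. A small measured option value therefore does not show that LPs are safe. In this example $Z_T=Y_T$ on every path, so the whole difference is lost fee income.

### 3.2 How Much LPs Can Gain

A builder with the option tends to overshoot [1]. The extra volume pays fees, and this effect can dominate.

**Example 2 (the Gaussian market of [1]).** Let $\gamma>0$ and $T=2$, and start the external price at the ask, $S_1=\gamma$. It moves by $r\sim N(0,\sigma^2)$ during the window and then stays constant.

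By symmetry of $r$, buying is strictly better than selling. The builder moves the pool by some $x>0$, which [1] computes as about $1.22\sigma$, and reveals when $r>x/2$.

If $r\le x/2$ or $r\ge x$, the two losses agree after settlement. If $x/2<r<x$, the benchmark loses $r^2$, while the pool with the option loses

$$r^2-(x-r)^2+(x-r-2\gamma)_+^2<r^2.$$

Hence $A<B$.

**Proposition 2.** *In the model of Section 2, every pool satisfies*

$$A_i\ge\Big(1-\frac4{3\sqrt3}\Big)B_i.$$

*For every $\gamma>0$ and $\tau\in(0,1)$, this constant is best possible, even with one pool and arbitrarily small exercise probabilities.*

**Example 3 (anticipated trades).** Let $T=n+1$, $D_0=0$, and $D_t=\varepsilon3^{t/2}$ for $t\ge1$. Slot 1 is active, and active slots start at price $\gamma$. An active slot $t\le n$ proceeds as follows.

- At time $t+\tau$, the price drops permanently to $-\gamma$ with probability $D_t/(2\gamma+D_t)$. Otherwise it rises to $\gamma+D_t$.
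- After a rise, at time $t+1$, it returns to $\gamma$ with probability $1/3$, making slot $t+1$ active. Otherwise it moves permanently to $\gamma+\frac32D_t$.

This is a martingale. Suppose $Z_{t-1}=D_{t-1}$ in an active slot. For small $\varepsilon$, always revealing earns zero, and revealing only after a drop earns $O(\varepsilon^3)$. Revealing only after a rise earns $(1-O(\varepsilon))(D_t-D_{t-1})^2$. The builder chooses this last event, so $Z_t=D_t$ after a rise and $q_t=O(\varepsilon)$.

The benchmark stays at zero until the final upward move. It then moves by $\frac32D_t$, whereas $Z$ moves by only $\frac12D_t$. Since $\Pr[t\text{ active}]\,D_t^2=3\varepsilon^2+O(\varepsilon^3)$, we obtain, up to $O(\varepsilon^3)$,

$$A=3\varepsilon^2\Big[1+(n-1)\Big(1-\frac1{\sqrt3}\Big)^2+\frac n6\Big],\qquad B=3\varepsilon^2\cdot\frac{3n}2.$$

Letting $\varepsilon\to0$ and then $n\to\infty$ gives $A/B\to1-4/(3\sqrt3)$. This proves sharpness in Proposition 2.

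### 3.3 Other Liquidity Curves

Linear price impact is a local approximation to a constant-product pool. The upper bound survives almost unchanged for the exact curve, even when prices make large jumps.

A constant-product pool at square-root price $z$ holds $L/z$ units of the asset and $Lz$ of the numéraire. Suppose it charges a fraction $\gamma$ of the numéraire leg of each trade, paid to LPs separately. Define $A$, $B$ and $F$ as before, using this pool's trading profits.

**Proposition 3.** *Consider any number of constant-product pools with fee $0<\gamma<1/3$, and martingale prices bounded away from zero and infinity. With $\zeta=2\gamma/(1-\gamma)$,*

$$A\le\big(\sqrt{2-\zeta}-1\big)^{-2}B.$$

*No constant below $3+2\sqrt2$ can replace this one.*

For $\gamma=0.003$, the upper bound is below $5.89$. Some regularity of the liquidity curve is necessary.

**Example 4 (concentrated liquidity).** Let the depth be $\kappa$ at pool prices in $[0,\varepsilon]$ and $1$ elsewhere. Take $T=2$ and $S_1=\gamma+\varepsilon$. During the window, the price rises to $\gamma+(1+\sqrt\kappa)\varepsilon$ or drops to $-\gamma$, and then stays constant. The martingale property makes the probability of a drop $O(\varepsilon)$.

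The benchmark makes two trades, each earning $\kappa\varepsilon^2$. With the option, the builder makes both trades at once and reveals after a rise, earning $2\kappa(1+\sqrt\kappa)\varepsilon^2$. Thus $A/B\to1+\sqrt\kappa$ as $\varepsilon\to0$.

## 4 Mitigations

We return to the model of Section 2 and consider the two remedies proposed in [1].

### 4.1 Shorter Windows and Bounded Penalties

Example 1 works for every $\tau>0$, so shortening the window does not improve the worst-case constant. This is consistent with the empirical benefits found in [1]. The example places a jump inside the window, however short the window is.

The builder's preference in Example 1 is strict, and trading profits scale with $\lambda$. If $m_t$ is bounded by a constant independent of depth, the same play is optimal for all sufficiently large $\lambda$. A bounded penalty therefore cannot improve the constant over pools of all depths.

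### 4.2 Capping the Exercise Probability

The dynamic penalty of [1] aims to keep $q_t\le\alpha$. Suppose that it succeeds in every slot.

**Proposition 4.** *Let $0<\alpha<1$. If $q_t\le\alpha$ almost surely for all $t$, then every pool satisfies*

$$A_i\le\frac{2}{1-\sqrt\alpha}\,B_i.$$

*For every $\gamma>0$ and $\tau\in(0,1)$, the constant is best possible. One pool suffices to show this when $\alpha<9/25$, and two pools suffice for every $\alpha$.*

The one-pool construction is Example 1 with $s=\sqrt\alpha$ and $\beta=2/(1+s)$. Its exercise probability already meets the target with no penalty. The best penalty in hindsight, against which [1] measures regret, is therefore zero in every slot. Even that policy leaves the full factor $2/(1-\sqrt\alpha)$.

At the target $\alpha=0.1\%$ used in [1], the factor is about $2.07$. As $\alpha\to0$ it tends to $2$, not to $1$. Rare exercises can matter this much because they are the occasions on which LPs would have earned the whole spread.

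As $\alpha\to1$, the factor is unbounded. An individual pool can thus be harmed without limit, in relative terms, by a builder who is betting on another pool. Proposition 1 still bounds the total.

## 5 Conclusion

The free option changes LP losses only through fees, and the change can have either sign. For linear price impact, the extreme ratios of loss with the option to loss without it are as follows.

| Setting | Infimum | Supremum |
|---|---|---|
| No fees | $1$ | $1$ |
| Total over all pools | $1-\frac4{3\sqrt3}$ | $3+2\sqrt2$ |
| One pool among several | $1-\frac4{3\sqrt3}$ | $\infty$ |
| Any one pool, with $q_t\le\alpha$ | $1-\frac4{3\sqrt3}$ | $\frac2{1-\sqrt\alpha}$ |

Option value and exercise probability, the two quantities estimated in [1], can each be arbitrarily small while LP losses rise by a constant factor. An assessment of ePBS for LPs should therefore also track fee income across consecutive slots.

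These are worst-case results. The extremal markets time their jumps to the slot clock, and we do not determine the long-run ratio for Brownian prices. The model also omits retail order flow, gas costs, and builders who plan across several slots.

## Appendix A: Proofs

### Proof of Lemma 1

Since $\mathcal G_t\subseteq\mathcal F_{t+\tau}$, the variable $\bar S_t$ is also the conditional mean of $S_{t+\tau}$ and of $S_T$ given $\mathcal G_t$. On $R_t$, it agrees with an $\mathcal F_t$-measurable variable $\hat S$. Profit is affine in the external price. With $R_t$ fixed, (1) therefore equals

$$(1-q_t)\Big(m_t+\sum_i\lambda_i\pi_i(\xi^i,\hat S^i-Z^i_{t-1})\Big).$$

Where $q_t<1$, the unique maximizer is the ordinary arbitrage at $\hat S^i$ in each pool. By induction, $Z_t$ is square-integrable. Also $E[\pi(x_t,S_T-Z_{t-1})\mid\mathcal G_t]=x_t^2$, which gives the formula for $A_i$.

The builder could instead make the ordinary arbitrage at $S_t$ and always reveal, earning $m_t+\sum_i\lambda_i(e_t^i)^2$. Its net option value is thus

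$$\nu_t=E\Big[\sum_i\lambda_i(x_t^i)^2\,\Big|\,\mathcal F_t\Big]-m_tq_t-\sum_i\lambda_i(e_t^i)^2\ge0.$$

Since $|x_T|=e_T$, summing gives $A-F=E\sum_{t<T}(\nu_t+m_tq_t)$. ∎

### Counting Lost Round Trips

From here on we consider one pool and normalize $\lambda=1$.

Let $X$ and $X'$ be real paths indexed by $j=0,\dots,J$, with $X_0=X_0'$. Put $\Delta_j=X_j-X_{j-1}$. Define the *upward lag* of $X'$ behind $X$ by $d_0^+=0$ and

$$d_j^+=\begin{cases}\min\{d_{j-1}^++\Delta_j,\ (X_j-X_j')_+\}&\text{if }\Delta_j\ge0,\\0&\text{if }\Delta_j<0.\end{cases}$$

Let $P_j^+=\sum_{l\le j}d_{l-1}^+\mathbf 1\{\Delta_l<0\}$ be the total lag at reversals. Define $d^-$ and $P^-$ in the same way for $(-X,-X')$, and put $P=P^++P^-$.

Let $U_j$ be the upward variation of $X$ minus that of $X'$, through step $j$. Let $V_j$ be the corresponding difference of downward variations. Then $U_j-V_j=X_j-X_j'$.

**Lemma 2.** *For all $j$,*

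$$U_j\le P_j+d_j^+,\qquad V_j\le P_j+d_j^-.\tag{5}$$

*If $k=S_T-X_J$ lies in $[-\gamma,\gamma]$, then*

$$\operatorname{Loss}(X')-\operatorname{Loss}(X)\le K^++K^-,\qquad K^\pm:=4\gamma P_J^\pm+2d_J^\pm(\gamma\mp k).$$

*Proof.* We prove (5) by induction. Set

$$\tilde d^\pm=(d_{j-1}^\pm\pm\Delta_j)\mathbf 1\{\pm\Delta_j\ge0\}.$$

Since $U_j\le U_{j-1}+(\Delta_j)_+$, the induction hypothesis gives $U_j\le P_j+\tilde d^+$. Likewise, $V_j\le P_j+\tilde d^-$.

At least one of $\tilde d^+,\tilde d^-$ is zero. This holds by definition if $\Delta_j\ne0$. If $\Delta_j=0$, it follows from $d_{j-1}^\pm\le(X_{j-1}-X'_{j-1})_\pm$.

If $\tilde d^+=0$, the bound on $U_j$ is proved. Otherwise $\tilde d^-=0$, and so

$$U_j=V_j+X_j-X_j'\le P_j+(X_j-X_j')_+.$$

The two bounds together give $U_j\le P_j+d_j^+$. The bound on $V_j$ is symmetric.

For the second claim, (2) shows that the difference of losses is

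$$k^2-(k+U_J-V_J)^2+2\gamma(U_J+V_J)\le2U_J(\gamma-k)+2V_J(\gamma+k).$$

Now apply (5). ∎

We use this lemma with $\{X,X'\}=\{Y,Z\}$ and two steps per slot: first $Y$ moves, then $Z$ moves. Write $d_t$ for the upward lag after the first step of slot $t$, and $d_t'$ for the upward lag after the second. Negating all prices preserves the linear model, so each estimate for $K^+$ has a counterpart for $K^-$.

### Proof of Proposition 1

Take $X=Y$, and let $k_t=S_t-Y_t\in[-\gamma,\gamma]$. Let $\mathcal M=\{t<T:w_t\ne0\}$. For $t\in\mathcal M$, let $\sigma(t)$ be the next slot in which $Y$ moves, or $T$ if there is none. The map $\sigma$ is injective on $\mathcal M$.

If $w_t>0$, then $k_t=\gamma$ and $d_t\le(Y_t-Z_{t-1})_+\le e_t$. The lag cannot increase before slot $\sigma(t)$. The upward lag is nonzero only when the latest move of $Y$ was upward. Hence each nonzero term of $K^+$ belongs to some $t\in\mathcal M$ with $w_t>0$, in one of two ways.

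- $Y$ reverses at $\sigma(t)$. Then $k_{\sigma(t)}=-\gamma$, and the term is at most $4\gamma e_t$.
- $Y$ never moves again. Then $\sigma(t)=T$, and the term is at most $2e_t(\gamma-k_T)$.

Each $t$ receives at most one term, bounded in either case by $2e_t(k_t-k_{\sigma(t)})$. Adding the downward counterpart gives

$$K^++K^-\le2\sum_{t\in\mathcal M}e_t\,|k_t-k_{\sigma(t)}|.\tag{6}$$

We have $k_t-k_{\sigma(t)}=w_{\sigma(t)}-(S_{\sigma(t)}-S_t)$. This quantity is nonnegative if $w_t>0$ and nonpositive if $w_t<0$. Optional stopping therefore gives, on $\{t\in\mathcal M\}$,

$$E\big[|k_t-k_{\sigma(t)}|\,\big|\,\mathcal F_t\big]=\big|E[w_{\sigma(t)}\mid\mathcal F_t]\big|.$$

By Lemma 2, Cauchy–Schwarz and the injectivity of $\sigma$,

$$A_i-B_i\le2E\sum_{t\in\mathcal M}e_t|w_{\sigma(t)}|\le2\sqrt{F_iB_i}.$$

Summing over pools and applying Cauchy–Schwarz again gives $A\le B+2\sqrt{FB}$.

If $A>0$, this forces $B>0$. Substituting $F=(1-\theta)A$ and solving the quadratic inequality in $\sqrt{A/B}$ gives (3). Example 1 proves sharpness. ∎

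### Proof of Proposition 2

Take $X=Z$. Set

$$b=\frac{16+12\sqrt3}{11},\qquad h=\frac{5b}4-2.$$

These constants satisfy $b>2$, $hb>1$, and

$$\Big(1+\frac b4\Big)^2=\frac{3b}4(b-2),\qquad \frac1{1+b}=1-\frac4{3\sqrt3}.\tag{7}$$

It suffices to prove

$$EK^+\le b\,E\sum_t(x_t)_+^2.\tag{8}$$

Indeed, (8) and its counterpart give $B_i-A_i\le bA_i$ by Lemmas 1 and 2.

For $t\le T+1$, put $u_t=Z_{t-1}+\gamma-S_t$, and let $d_{T+1}=d_T'$. Since $Y_t\ge S_t-\gamma$, we have $0\le d_t\le(u_t)_+$. Define

$$H(d,u)=hd^2+2du-bu_-^2,\qquad H_t=H(d_t,u_t).$$

Whenever $0\le d\le\min\{c,u_+\}$, we have two bounds that are affine in $u$:

$$H(d,u)\le hc^2+2cu,\tag{9}$$

$$H(d,u)\le\frac b4c^2+bcu.\tag{10}$$

For $u<0$, we have $d=0$. Then (9) follows from $hb>1$, and (10) follows from $(u+c/2)^2\ge0$. For $u\ge0$, (9) is immediate. For (10), use $du\le cu$ and

$$hd^2=(b-2)d^2+\frac b4d^2\le(b-2)cu+\frac b4c^2.$$

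Fix $t\le T$, and define the $\mathcal F_t$-measurable affine function

$$\ell(y)=\begin{cases}hd_t^2+2d_ty&\text{if }u_t\ge0,\\ bu_t^2-2bu_ty&\text{if }u_t<0.\end{cases}$$

Then $\ell(u_t)=H_t$. Let $\bar u=Z_{t-1}+\gamma-\bar S_t$, so that $E[\bar u\mid\mathcal F_t]=u_t$ and $E[u_{t+1}\mid\mathcal G_t]=\bar u+x_t$. We claim that

$$E[H_{t+1}\mid\mathcal G_t]+4\gamma d_t\mathbf 1\{x_t<0\}-b(x_t)_+^2\le\ell(\bar u).\tag{11}$$

**Case $x_t=0$.** Here $d_{t+1}\le d_t$. If $u_t\ge0$, apply (9) with $c=d_t$. If $u_t<0$, apply (10) with $c=-2u_t$. In both cases $H_{t+1}\le\ell(u_{t+1})$, which gives (11).

**Case $x_t<0$.** Here $d_{t+1}=0$, so $H_{t+1}\le0$. Lemma 1 gives $\bar u=2\gamma+|x_t|$. Hence $\ell(\bar u)\ge4\gamma d_t$, using that $d_t=0$ when $u_t<0$.

**Case $x_t=x>0$.** Lemma 1 gives $\bar u=-x$, so $E[u_{t+1}\mid\mathcal G_t]=0$. Since $Z_t-Y_t\le u_t+x$, we have $d_{t+1}\le\min\{d_t+x,(u_t+x)_+\}$.

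If $u_t\ge0$, apply (10) with $c=d_t+x$. The right side of (11) exceeds the left by at least

$$(b-2)d_t^2-2\Big(1+\frac b4\Big)d_tx+\frac{3b}4x^2.$$

This is a perfect square by (7).

If $u_t<0$, apply (10) with $c=|u_t+x|$. Since $\ell(-x)+bx^2=bc^2\ge bc^2/4$, inequality (11) again follows.

Take expectations in (11) and sum over $t\le T$. Initially $H_1\le0$. After settlement, $u_{T+1}\ge0$, so $H_{T+1}\ge2d_T'u_{T+1}$, which is the last term of $K^+$. This proves (8). Example 3 proves sharpness. ∎

### Proof of Proposition 3

Normalize $L=1$, and let $Y$ and $Z$ denote square-root prices. Moving the pool from $z$ to $z'$ earns

$$S\Big(\frac1z-\frac1{z'}\Big)-(z'-z)-\gamma|z'-z|.$$

Ordinary arbitrage has $S=(1\pm\gamma)z'^2$ and earns $(1\pm\gamma)(z'-z)^2/z$, with the plus sign for upward moves. Profit is affine in $S$, and the builder can still make the ordinary arbitrage and always reveal. So $F\le A$, as in Lemma 1.

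Let $k_t=S_t/Y_t^2-1\in[-\gamma,\gamma]$, and let $f(z)=z+S_T/z$. The loss of a path $X$ is $f(X_0)-f(X_T)$ minus $\gamma$ times its total variation. The function $f$ is convex, with $f'(Y_T)=-k_T$. Taking $X=Y$, we obtain

$$\operatorname{Loss}(Z)-\operatorname{Loss}(Y)\le U_J(\gamma-k_T)+V_J(\gamma+k_T).$$

Apply (5) and the argument leading to (6). The right side is at most

$$\sum_{t\in\mathcal M}\tilde e_t\,|k_t-k_{\sigma(t)}|,$$

where $\tilde e_t=(Y_t-Z_{t-1})_+$ if $w_t>0$, and $\tilde e_t=(Z_{t-1}-Y_t)_+$ if $w_t<0$.

Fix $t\in\mathcal M$ with $e:=\tilde e_t>0$, and condition on $\mathcal F_t$. Write

$$y=Y_t,\qquad \rho=Y_{\sigma(t)}/y,\qquad \psi=1+k_{\sigma(t)},\qquad \chi=E|k_t-k_{\sigma(t)}|\le2\gamma.$$

The benchmark's expected arbitrage profit at $\sigma(t)$ is $a=yE[\psi(\rho-1)^2]$. Let $\phi$ be the ordinary arbitrage profit available against $Z_{t-1}$ in slot $t$. Optional stopping gives $E[\psi\rho^2]=1+k_t$, and hence $\chi=|E[\psi(\rho^2-1)]|$.

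**Case $w_t>0$.** Both $E[\psi\rho^2]$ and $E\psi$ are at most $1+\gamma$. By Cauchy–Schwarz and Minkowski,

$$\chi\le\sqrt{a/y}\,\sqrt{E[\psi(\rho+1)^2]}\le2\sqrt{(1+\gamma)a/y}.$$

Also $\phi=(1+\gamma)e^2/(y-e)\ge(1+\gamma)e^2/y$. Thus $e\chi\le2\sqrt{\phi a}$.

**Case $w_t<0$.** Since $\psi=1-\gamma$ whenever $\rho<1$,

$$\chi=E[\psi(1-\rho^2)]\le2(1-\gamma)E(1-\rho)_+\le2\sqrt{(1-\gamma)a/y}.$$

Here $\phi=(1-\gamma)e^2/(y+e)$, which implies

$$e\le\sqrt{\frac{\phi y}{1-\gamma}}+\frac\phi{1-\gamma}.$$

Using $\chi\le2\gamma$ for the second term gives $e\chi\le2\sqrt{\phi a}+\zeta\phi$.

Sum over slots and pools as in Proposition 1. This gives $A\le B+2\sqrt{FB}+\zeta F$. Since $F\le A$ and $\zeta<1$, solving the quadratic inequality gives the stated bound.

For the last claim, start the pool at $z=1$ and add $1$ to the external prices of Example 1. Within $O(\varepsilon)$ of the starting point, an ordinary arbitrage that raises the ask by $v$ earns $(1+O(\varepsilon))v^2/(4(1+\gamma))$. Trades after a drop still contribute $O(\varepsilon^3)$. For small $\varepsilon$, the builder's strict preferences are unchanged, and (4) holds up to a common factor. ∎

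### Proof of Proposition 4

Take $X=Y$, and let $u_t=Y_t+\gamma-S_t\in[0,2\gamma]$. Set

$$s=\sqrt\alpha,\qquad b=\frac{1+s}{1-s},\qquad \omega=\frac{1-s}s,\qquad h=1+2\omega.$$

Note that $(b-1)\omega=2$. Define

$$H_t=\begin{cases}d_t^2&\text{if }w_t>0,\\hd_t^2+2d_tu_t&\text{otherwise,}\end{cases}$$

and, for $t<T$,

$$\Gamma_t=H_{t+1}+4\gamma d_t'\mathbf 1\{w_{t+1}<0\}-b(w_{t+1})_+^2.$$

We will show that

$$E[\Gamma_t\mid\mathcal F_t]\le H_t.\tag{12}$$

We have $H_1\le b(w_1)_+^2$ and $H_T\ge2d_T'u_T$. Summing (12) therefore gives $EK^+\le bE\sum_t(w_t)_+^2$. Together with its counterpart and Lemma 2, this yields $A_i\le(1+b)B_i=2B_i/(1-s)$.

To prove (12), condition on $\mathcal F_t$. Write $d=d_t$, $q=q_t$ and $v=S_{t+1}-Y_t-\gamma$. Then $Ev=-u_t$ and $(w_{t+1})_+=v_+$. For any $c\ge d_t'$,

$$\Gamma_t\le G_c(v):=hc^2-2cv-(b-1)(v-\omega c)_+^2.\tag{13}$$

Indeed, there are three possibilities.

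- If $w_{t+1}>0$, then $\Gamma_t\le(c+v)^2-bv^2=hc^2-2cv-(b-1)(v-\omega c)^2$.
- If $w_{t+1}=0$, then $u_{t+1}=-v\ge0$ and $\Gamma_t\le hc^2-2cv$.
- If $w_{t+1}<0$, then $v<-2\gamma$ and $\Gamma_t\le4\gamma c\le-2cv$.

The function $G_c$ is concave and is at most $hc^2-2cv$. If $w_t\le0$, taking $c=d$ in (13) proves (12).

Now suppose $w_t>0$, so that $Ev=0$ and $H_t=d^2$. Let $r=E[v\mid R_t]$. Then $E[v\mathbf 1_{R_t^c}]=-(1-q)r$. On $R_t$, Lemma 1 gives $Z_t\ge\bar S_t-\gamma=Y_t+r$.

**Case $r\ge0$.** On $R_t$, we have $d_t'=0$ and $d_{t+1}\le(v-r)_+$. Thus

$$\Gamma_t\le(v-r)_+^2-bv_+^2.$$

The right side is concave in $v$, so its mean given $R_t$ is at most $-br^2$. On $R_t^c$, use $\Gamma_t\le hd^2-2dv$. We obtain

$$E\Gamma_t\le(1-q)(2dr-br^2)+qhd^2\le\Big(\frac{1-q}b+qh\Big)d^2.$$

The coefficient increases with $q$ and equals $1$ at $q=s^2$. This proves (12).

**Case $r=-a<0$.** Necessarily $q>0$. On $R_t$, we have $d_t'\le c:=\min\{d,a\}$, so $\Gamma_t\le hc^2-2cv$. On $R_t^c$, apply Jensen's inequality to $G_d$. This gives

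$$E\Gamma_t\le(1-q)\big[hc^2-2(d-c)a\big]+qhd^2-\frac{b-1}q\big((1-q)a-q\omega d\big)_+^2.$$

With $c\le d$ held fixed, this expression is nonincreasing in $a\ge0$ and nondecreasing in $q$. We may therefore replace $a$ by $c$ and $q$ by $s^2$, obtaining

$$E\Gamma_t\le(1-s^2)\,c\Big(\frac{2+s}s\,c-2d\Big)+(2s-s^2)d^2-\frac{2(1-s)}s\big((1+s)c-sd\big)_+^2.$$

If $(1+s)c\le sd$, the first term is nonpositive, and the bound is at most $d^2$. Otherwise, expanding shows that the bound equals $d^2-(1-s^2)(d-c)^2$. This completes the proof of (12).

**Sharpness.** Use Example 1 with $s=\sqrt\alpha$ and $\beta=2/(1+s)$. Then

$$(1-s^2)\beta^2=\frac{4(1-s)}{1+s},\qquad (1-s^2)(\beta-1)^2+(1-s)^2=\frac{2(1-s)^2}{1+s}.$$

The first quantity exceeds $1$ exactly when $\alpha<9/25$. In that range, builders reveal only after a rise. The exercise probability is $\alpha$ in active slots $t\le n$ and zero elsewhere. By (4), $A/B\to2/(1-s)$.

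For general $\alpha$, add a second pool with the same depth, fee and initial pool price. Choose $\eta>0$ with $\eta s^{-2n}\le2\gamma$. In an active slot $t$, the second external price starts at $\gamma+\eta(1-s^{2-2t})$. When the first price rises, it moves to $\gamma+\eta$. When the first price falls, it moves to $\gamma+\eta(1-s^{-2t})$. It makes no other moves.

This is a martingale, and it stays in $[-\gamma,\gamma]$ until a rise. The second pool thus adds $(1-s^2)\eta^2$ to the value of revealing only after a rise, and nothing to the other choices. For small $\varepsilon$, that choice is optimal in every active slot $t\le n$. The first pool then obeys (4), and its ratio tends to $2/(1-s)$. ∎
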